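# Learning One-hidden-layer Graph Neural Networks with Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

How many labeled nodes are needed to learn a graph neural network (GNN)? We study the ReLU regression model of Zhang, Wang, Liu, Chen and Xiong (2020), with $K$ filters, Gaussian features in $\mathbb R^d$, and an $N$-node graph of maximum degree $\delta$. Their guarantee requires order $(1+\delta^2)K^8d\log N\log(1/\varepsilon)$ labels for error $\varepsilon$. For a fixed condition number and confidence level, we give a polynomial-time algorithm that recovers the weights exactly from $O\big((1+\delta)(Kd+K^3\log 2K)\big)$ labels. Its iterates converge linearly, at a rate independent of $K$, $d$ and the graph. We also prove that, without a limit on computation, the worst-case sample complexity is $\Theta((1+\delta)Kd)$ for all $K\le d$. The algorithm is therefore optimal up to a constant factor when $K^2\log 2K\le d$. To our knowledge, the polynomial-time bound is new even for independent samples.

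## 1 Introduction

Graph neural networks predict the label of a node from features aggregated over its neighborhood (Kipf & Welling, 2017). Neighborhoods overlap, so the training examples are dependent. Zhang et al. (2020) gave a parameter recovery guarantee for one-hidden-layer GNNs, using tensor initialization and accelerated gradient descent. Their sample size is linear in the feature dimension, but it grows with the eighth power of the width and the square of the degree.

A parallel line of work studies ordinary neural networks (NNs) with independent Gaussian inputs. One ReLU can be recovered from $O(d)$ samples (Soltanolkotabi, 2017). For $K$ filters, Zhong et al. (2017) and X. Zhang et al. (2019) need $d\cdot\mathrm{poly}(K)$ samples, up to logarithms and conditioning factors. Ren & Lee (2024) obtain $\tilde O(K^3d)$ for a closely related model with orthonormal weights. Recently, Diakonikolas et al. (2026) and Zheng (2026) gave polynomial-time learners with no conditioning assumption. For growing $K$, none of these bounds reaches the parameter count $Kd$.

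**Contributions.** We reach the parameter count and determine the worst-case cost of the graph, which is a factor $1+\delta$. The proof has three main ingredients:

- a region of linear convergence whose spectral-norm radius does not shrink with $K$;
- a symmetrization inequality for correlated Gaussian samples, which replaces the usual dependency-graph argument;
- a random splitting of the features, which lets us estimate a subspace and then a tensor on it, although the two batches of nodes are dependent.

Section 2 describes the model and Section 3 the algorithm. Section 4 states the results and compares them with earlier work, and Section 5 concludes. The appendices contain the proofs.

*Notation:* We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms, and $\mathbf 1$ for the all-ones vector. The matrix $\bar W$ has columns $\bar w_j=w_j/\|w_j\|$. For a tensor, $\|\mathcal T\|_{\rm inj}$ is the maximum of $|\mathcal T(u_1,\dots,u_\ell)|$ over unit vectors. For order four, $\|\mathcal T\|_\square$ is the spectral norm of the square unfolding, and $\mathcal T[B]$ is the contraction with a matrix $B$. $\mathrm{He}_\ell$ is the probabilists' Hermite tensor of order $\ell$. The letters $C,c$ denote positive absolute constants that may change from line to line.

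## 2 Problem Formulation

Consider an undirected graph on $[N]$ with maximum degree $\delta$. Let $\tilde A$ be its adjacency matrix with self-loops, $D$ the corresponding degree matrix, and $A=D^{-1/2}\tilde AD^{-1/2}$, with rows $a_n^T$. The feature matrix $X\in\mathbb R^{N\times d}$ has independent $\mathcal N(0,1)$ entries. The labels are

$$y_n=\frac1K\sum_{j=1}^K\phi(a_n^TXw_j^*),\qquad \phi(t)=\max\{t,0\},\qquad K\le d .$$

The learner sees $A$, $X$ and the labels on a fixed set $\Omega\subset[N]$. It knows $K$ and upper and lower bounds on the singular values of $W^*=[w_1^*,\dots,w_K^*]$. After rescaling the labels,

$$W^*\in\mathcal W_\kappa=\{W\in\mathbb R^{d\times K}:1\le\sigma_K(W)\le\sigma_1(W)\le\kappa\}.$$

Then $\alpha_j:=\|w_j^*\|\in[1,\kappa]$, and the singular values of $\bar W^*$ lie in $[1/\kappa,\kappa]$. Recovery always means recovery up to a permutation of columns. It implies zero error at every unlabeled node.

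We normalize the data by setting

$$h_n=\frac{X^Ta_n}{\|a_n\|},\qquad Y_n=\frac{Ky_n}{\|a_n\|}=F_{W^*}(h_n),\qquad F_W(x)=\sum_{j=1}^K\phi(w_j^Tx).$$

Each $h_n$ is standard Gaussian, and $\mathbb E\,h_ih_n^T=R_{in}I$, where $R_{in}=a_i^Ta_n/(\|a_i\|\|a_n\|)\ge0$. Our upper bounds depend on the graph only through the *average overlap*

$$\rho=\frac1{|\Omega|}\sum_{i,n\in\Omega}R_{in}.$$

## 3 Proposed Learning Algorithm

The algorithm first selects $S\subset\Omega$ such that the principal submatrix $R_S$ satisfies $\|R_S-I\|_2\le1/4$ (Lemma 1). Let $m=|S|$, and let $H$ have rows $h_i^T$, $i\in S$. For a failure probability $\zeta\in(0,1/2)$, put $p=d+\log(1/\zeta)$.

**Projected subgradient descent.** For a function $f$, let $\bar f$ be its average over $\{h_i\}_{i\in S}$. Define the seminorms

$$[f]_S=\frac1m\sum_{i\in S}|f(h_i)-\bar f|,\qquad [f]=\mathbb E|f(x)-\mathbb Ef(x)|,\quad x\sim\mathcal N(0,I_d).$$

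We minimize $\hat L(W)=[F_W-F_{W^*}]_S$, which is computable from the labels. If $s_i$ is the sign of the $i$-th centered residual and $\bar s$ is the average of these signs, let $\nabla\hat L(W)$ have columns

$$\frac1m\sum_{i\in S}(s_i-\bar s)\,1\{w_j^Th_i>0\}\,h_i .$$

The network is especially sensitive to the sum of its columns, so we use the norm

$$\|U\|_Q^2=\|UQ\|_F^2=\|U\|_F^2+\|U\mathbf 1\|^2,\qquad Q=(I+\mathbf 1\mathbf 1^T)^{1/2}.$$

Let $r=c_0\kappa^{-6}$, with $c_0$ a small absolute constant. Let $\Pi$ be the projection in this norm onto the convex set $\mathcal B=\{W:\|(W-W^{(0)})Q\|_2\le r\}$. It is computed by capping the singular values of $(W-W^{(0)})Q$ at $r$.

**Algorithm 1.**

1. Select $S$ by Lemma 1, and compute $W^{(0)}$ by Subroutine 1.
2. For $0\le t<T=\lceil C\kappa^6\log(m/\zeta)\rceil$, set
$$W^{(t+1)}=\Pi\left(W^{(t)}-\frac{\hat L(W^{(t)})}{\|\nabla\hat L(W^{(t)})Q^{-1}\|_F^2}\,\nabla\hat L(W^{(t)})Q^{-2}\right).$$
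If $\nabla\hat L(W^{(t)})=0$, leave the iterate unchanged.
3. Return the solution $U$ of the linear equations $\sum_j1\{h_i^Tw_j^{(T)}>0\}\,u_j^Th_i=Y_i$, $i\in S$.

The step size is due to Polyak (1969). Its use on a sharp nonconvex $\ell_1$ loss follows Davis et al. (2020). Finishing with a linear system, once the activation pattern is known, appears in Bakshi et al. (2019).

**Tensor initialization.** Like Zhong et al. (2017), we estimate the span of the weights and then decompose a tensor on that span. The third Hermite coefficient of ReLU vanishes, so we use

$$M_\ell=\sum_j\alpha_j(\bar w_j^*)^{\otimes\ell},\qquad \ell\in\{1,2,4\}.$$

Set $\sigma_Y=\kappa\sqrt K$ and $\tau=\sigma_Y\sqrt{m/p}$. Set $\beta_\ell=2^{\ell/2}/\mathbb E[\phi(g)\mathrm{He}_\ell(g)]$ for $g\sim\mathcal N(0,1)$. The three denominators are $1/2$, $1/\sqrt{2\pi}$ and $-1/\sqrt{2\pi}$.

**Subroutine 1 (initialization).**

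1. Draw a standard Gaussian $m\times d$ matrix $\Xi$. Let $g_i^T$ be the rows of
$$G=2^{-1/2}R_S^{-1}H+(I-\tfrac12R_S^{-1})^{1/2}\,\Xi .$$
2. Take $S_0\subset S$ of size $\lceil m/2\rceil$. In $S\setminus S_0$, take $J=\lceil\log_2(1/\zeta)\rceil$ disjoint blocks of size $n_0=\lfloor m/(2J)\rfloor$. Let $y_0$ be the average of $Y_i$ on $S_0$, rounded to the nearest multiple of $\sigma_Y$.
3. For $\ell=1,2$, let $\hat M_\ell$ be the average on $S_0$ of $\beta_\ell\,\mathrm{clip}_{[-\tau,\tau]}(Y_i-y_0)\,\mathrm{He}_\ell(g_i)$. Let $\hat V$ hold the top $K$ orthonormal eigenvectors of $\hat M_2$.
4. On each block, let $\hat N_\ell$ be the average of $\beta_\ell(Y_i-y_0)\mathrm{He}_\ell(\hat V^Tg_i)$ for $\ell=1,2,4$, and run Subroutine 2.
5. Among the $J$ outputs, choose the center $\hat U$ of the smallest ball containing more than half of them. Here distance is Frobenius distance minimized over column permutations.
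6. Return $W^{(0)}=\hat V\hat U(I-\frac1K\mathbf 1\mathbf 1^T)+\frac1K\hat M_1\mathbf 1^T$.

**Subroutine 2 (decomposition).**

1. Put $\Phi=\hat N_2^{-1/2}$ and $\hat{\mathcal T}=\hat N_4(\Phi,\Phi,\Phi,\Phi)$. Regard $\hat{\mathcal T}$ as an operator on symmetric matrices, and let $\hat P$ project onto its top $K$ eigenvectors.
2. By semidefinite programming, find an operator $\Sigma\succeq0$ such that $\|\Sigma-\hat P\|_2\le10^{-3}$ and $\mathbb EB^2\preceq2I$ for $B\sim\mathcal N(0,\Sigma)$.
3. Draw $(2K)^C$ such matrices $B$. Keep the top unit eigenvector $u$ of each if $\|\hat P[uu^T]\|_F\ge0.99$.
4. Replace each retained $u$ by the top eigenvector of $\hat P[uu^T]$. Then replace the new $u$ by the top eigenvector of $\hat{\mathcal T}[uu^T]$.
5. Select a maximal subfamily $\{\hat o_j\}$ with pairwise absolute inner products at most $1/2$. Choose signs so that $\hat o_j^T\Phi\hat N_1>0$.
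6. Return the matrix with columns $\|\Phi^{-1}\hat o_j\|\,\Phi^{-1}\hat o_j$. If a step is undefined, or the number of columns is not $K$, return zero.

Gaussian rounding under a spectral constraint is an idea of Ma et al. (2016) and Schramm & Steurer (2017). Step 5 of Subroutine 1 is the metric median of Nemirovski and Yudin; see Hsu & Sabato (2016).

## 4 Main Theoretical Results

For fixed $\kappa>1$ and $\zeta$, the results have three consequences.

**1. Exact recovery from a finite sample.** All iterations use the same data, and the output is $W^*$ itself. The number of labels depends on neither a target error nor $N$.

**2. Linear convergence at a width-free rate.** Relative Frobenius error $\varepsilon$ is reached in $O(\log(1/\varepsilon))$ iterations.

**3. Optimal sample complexity.** Over graphs of maximum degree $\delta$, the worst-case number of labels needed is $\Theta((1+\delta)Kd)$. Algorithm 1 attains it when $K^2\log2K\le d$. Favorable label sets need fewer. By the next lemma, the degree costs only a constant factor for a typical random set of at most $N/(1+\delta)$ nodes.

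**Lemma 1.** *We have $1\le\rho\le1+\delta$. If $\Omega$ is uniformly random of a given size, then $\mathbb E\rho\le1+\delta|\Omega|/N$. From $A$ and $\Omega$ alone, one can find in polynomial time a set $S\subset\Omega$ with $|S|\ge|\Omega|/(18\rho)$ and $\|R_S-I\|_2\le1/4$.*

### 4.1 Formal theoretical guarantees

Running time is measured in real arithmetic, with Gaussian sampling and eigendecomposition available.

**Theorem 1 (Efficient exact recovery).** *Let $W^*\in\mathcal W_\kappa$ and $\zeta\in(0,1/2)$. Suppose*

$$|\Omega|\ge C\rho\Big(\kappa^{16}Kd+\kappa^{23}K^3\log(2K)\log(1/\zeta)\Big).\tag{1}$$

*Algorithm 1 runs in polynomial time. With probability at least $1-\zeta$, it returns $W^*$ exactly, and after a permutation of columns its iterates satisfy*

$$\|W^{(t)}-W^*\|_Q\le(1-c\kappa^{-6})^t\,\|W^{(0)}-W^*\|_Q\le(1-c\kappa^{-6})^t\,\|W^*\|_F.\tag{2}$$

**Theorem 2 (Statistical limit).** *Let $1\le K\le d$.*

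*(a) Let $W^*\in\mathcal W_\kappa$ and $|\Omega|\ge C\kappa^C\rho K(d+\log(1/\zeta))$. With probability at least $1-\zeta$, the only matrices in $\mathcal W_\kappa$ that fit the labels are the column permutations of $W^*$.*

*(b) Let $\kappa>1$, and draw $W^*$ independently of $X$ from any density on $\mathcal W_\kappa$. For every $\delta\ge0$, there are a $\delta$-regular graph and a set of $(1+\delta)(Kd-1)$ labeled nodes on which every estimator recovers $W^*$ with probability zero.*

### 4.2 Comparison with existing works

The closest result is Theorem 1 of Zhang et al. (2020). It involves $\gamma=\prod_j(\sigma_j(W^*)/\sigma_K(W^*))$, which can be as large as $\kappa^{K-1}$. For fixed $\kappa$, with $\zeta=N^{-10}$ to match their confidence, the comparison is as follows.

| | Zhang et al. (2020) | Theorem 1 |
|---|---|---|
| Labels | $(1+\delta^2)\gamma^2K^8d\log N\log(1/\varepsilon)$ | $(1+\delta)(Kd+K^3\log 2K\log N)$ |
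| Error | $\varepsilon$ | $0$ |
| Rate | $1-\Theta(1/\sqrt{\gamma K})$ | $1-\Theta(1)$ |

Chen et al. (2026) treat more general GNN regression problems through a dependency graph. They bound prediction risk rather than recover the weights.

For $\delta=0$, Theorem 1 recovers an ordinary ReLU network from $O(Kd+K^3\log2K)$ samples, for fixed $\kappa$ and $\zeta$. The best comparable bound we know is the $\tilde O(K^3d)$ of Ren & Lee (2024). It holds for orthonormal weights and links whose lowest Hermite degrees are two and four, and it grows polynomially with $1/\varepsilon$. Bakshi et al. (2019) obtain exact recovery under rank assumptions from polynomially many samples. The learners of Diakonikolas et al. (2026) and Zheng (2026) cover ill-conditioned weights, which ours does not. They use $\mathrm{poly}(d,K,1/\varepsilon)$ independent samples and return an approximate predictor.

Our results have three limitations. The powers of $\kappa$ in (1) and (2) exceed those stated by Zhang et al. (2020), who treat $\kappa$ and $\gamma$ as constants. We do not prove that the $K^3$ term is necessary for efficient algorithms. We also do not treat their sigmoid classification model.

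## 5 Conclusion

For well-conditioned one-hidden-layer ReLU GNNs, exact recovery takes $\Theta((1+\delta)Kd)$ labels in the worst case. A polynomial-time algorithm attains this order for widths up to about $\sqrt{d/\log d}$. Whether an efficient algorithm can do so for all $K\le d$ remains open.

## A Proof of Theorem 1

Define the linearization

$$Z_{W,U}(x)=\sum_j1\{w_j^Tx>0\}\,u_j^Tx .$$

For every $x$, with $\Delta=W-W^*$,

$$F_W(x)-F_{W^*}(x)=\int_0^1Z_{W^*+s\Delta,\Delta}(x)\,ds.\tag{3}$$

We say that $f$ has *mass at most $M$* if $f(x)=\int1\{w^Tx>0\}\,u^Tx\,d\nu(w,u)$ for a measure $\nu$ with $\int\|u\|\,d\nu\le M$. Thus $Z_{W,U}$ has mass at most $\sqrt K\|U\|_F$.

The proof has three steps. Lemma 2 shows that the linearization is nondegenerate and stable in the population. Lemma 3 transfers this uniformly to the dependent sample. Lemma 4 places $W^*$ in $\mathcal B$. It suffices to obtain failure probability $C\zeta$, since $\zeta$ can then be rescaled.

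**Lemma 2.** *There is $\mu=c\kappa^{-2}$ such that, for all $U$,*

$$2\mu\|U\|_Q\le[Z_{W^*,U}]\le C\kappa\|U\|_Q.$$

*If $\|W-W^*\|_2\le2r\le1/2$, then $[Z_{W,U}-Z_{W^*,U}]\le C\kappa\sqrt r\,\|U\|_F$.*

**Lemma 3.** *Let $m\ge p$. With probability at least $1-e^{-p}$, for every $M$ and every $f$ of mass at most $M$,*

$$\big|[f]_S-[f]\big|\le CM\sqrt{p/m}.$$

**Lemma 4.** *Let $m\ge C\kappa^{16}Kp$ and $n_0\ge C\kappa^{23}K^3\log 2K$. Subroutine 1 runs in polynomial time. With probability at least $1-C\zeta$, it gives $\|(W^{(0)}-W^*)Q\|_2\le r$ after a permutation of columns.*

*Proof of Theorem 1.* By (1) and Lemma 1, the hypotheses of Lemmas 3 and 4 hold. We work on the events of these two lemmas. Then $W^*\in\mathcal B$, and every $W\in\mathcal B$ has $\|W-W^*\|_2\le2r$. For $c_0$ small enough, Lemmas 2 and 3 give, for all $W\in\mathcal B$ and all $U$,

$$[Z_{W^*,U}]_S\ge\mu\|U\|_Q,\qquad[Z_{W,U}]_S\le C\kappa\|U\|_Q,\qquad[Z_{W,U}-Z_{W^*,U}]_S\le\tfrac\mu9\|U\|_Q.\tag{4}$$

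These bounds are uniform, so they apply although $W^{(0)}$ and the iterates depend on the data.

Fix $W\in\mathcal B$ with $\Delta=W-W^*\neq0$, and write $\nabla=\nabla\hat L(W)$. By (3) and (4),

$$\hat L(W)\ge\tfrac{8\mu}9\|\Delta\|_Q,\qquad[F_W-F_{W^*}-Z_{W,\Delta}]_S\le\tfrac{2\mu}9\|\Delta\|_Q\le\tfrac14\hat L(W).$$

By definition, $\langle\nabla,U\rangle=\frac1m\sum_is_i(Z_{W,U}(h_i)-\bar Z_{W,U})$. It follows that

$$\langle\nabla,\Delta\rangle\ge\tfrac34\hat L(W)>0,\qquad\|\nabla Q^{-1}\|_F\le C\kappa.$$

The projection $\Pi$ is nonexpansive and fixes $W^*$. Hence the next iterate $W^+$ satisfies

$$\|W^+-W^*\|_Q^2\le\|\Delta\|_Q^2-\frac{2\hat L(W)\langle\nabla,\Delta\rangle-\hat L(W)^2}{\|\nabla Q^{-1}\|_F^2}\le\Big(1-\frac{c\mu^2}{\kappa^2}\Big)\|\Delta\|_Q^2.$$

If $\Delta=0$, the iterate does not move. Since $\|W^{(0)}-W^*\|_Q\le r\sqrt K\le\|W^*\|_F$, this proves (2).

For a unit vector $v$ and a standard Gaussian $h$, we have $\Pr(|v^Th|\le t\|h\|)\le t\sqrt d$. Thus, with probability at least $1-\zeta$,

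$$|h_i^Tw_j^*|>\frac{\zeta\|h_i\|}{mK\sqrt d}\qquad\text{for all }i\in S,\ j\in[K].$$

As $K,d\le m$, the choice of $T$ gives $\|W^{(T)}-W^*\|_F<\zeta/(mK\sqrt d)$. So $W^{(T)}$ and $W^*$ have the same activation pattern on $S$. The final linear system then reads $Z_{W^*,U-W^*}(h_i)=0$ for $i\in S$. By (4), its only solution is $U=W^*$. ∎

### A.1 Proof of Lemma 2

Put $Z^\pm_{W,U}(x)=\sum_j\operatorname{sign}(w_j^Tx)\,u_j^Tx$. If the columns of $W$ are nonzero, then almost everywhere

$$Z_{W,U}(x)=\tfrac12(U\mathbf 1)^Tx+\tfrac12Z^\pm_{\bar W,U}(x).\tag{5}$$

The upper bounds rest on the following estimate, proved in Appendix A.3.

**Lemma 5.** *Let $B,B'\in\mathbb R^{d\times K}$ have unit columns and spectral norms at most $\Lambda$. Then $\operatorname{Var}Z^\pm_{B,U}\le C\Lambda^2\|U\|_F^2$. If also $\max_j\|b_j-b_j'\|\le s$ and $\|B-B'\|_2\le\Lambda s$, then*

$$\operatorname{Var}(Z^\pm_{B,U}-Z^\pm_{B',U})\le C\Lambda^2s\|U\|_F^2.$$

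*Proof of Lemma 2.* **Upper bounds.** The columns of $W$ have norm at least $1/2$. Normalizing them gives

$$\|\bar W\|_2\le4\kappa,\qquad \|\bar w_j-\bar w_j^*\|\le4r,\qquad \|\bar W-\bar W^*\|_2\le4r+4\kappa r.$$

Both upper bounds follow from (5) and Lemma 5 with $\Lambda=4\kappa$ and $s=4r$.

**Lower bound.** The seminorm $[\cdot]$ is invariant under $x\mapsto-x$. So $[f]$ is at least the seminorm of the odd part of $f$, and likewise of the even part. By (5), $[Z_{W^*,U}]\ge c\|U\mathbf 1\|$. It remains to show $[Z_{W^*,U}]\ge c\kappa^{-2}\|U\|_F$.

We split off an independent Gaussian component, a classical device that Zou & Vershynin (2026) recently applied to sign vectors. Let $\tilde W=\bar W^*(\bar W^{*T}\bar W^*)^{-1}$, so that $\|\tilde W\|_2\le\kappa$. With $\lambda=1/(2\kappa)$, write

$$x=x'+\lambda\tilde Wg,$$

where $g\sim\mathcal N(0,I_K)$ is independent of the Gaussian vector $x'$ and $\frac34I\preceq\operatorname{Cov}x'\preceq I$. Put $t_j=\bar w_j^{*T}x'$. Then

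$$Z_{W^*,U}(x)=\sum_j1\{g_j>-t_j/\lambda\}\Big(u_j^Tx'+\lambda\sum_k(u_j^T\tilde w_k)g_k\Big).\tag{6}$$

Let $\varphi$ be the standard normal density, and choose $a>1$ with $\varphi(a)=\varphi(1)/2$. Let $\psi$ be the odd function equal to $0$ on $[0,1]$, to $1$ on $(1,a]$, and to $-1$ on $(a,\infty)$. Then

$$\int_1^\infty t\psi\varphi\,dt=0,\qquad c_1:=\int_1^\infty\psi\varphi\,dt=\int_1^\infty(1-t/a)\psi\varphi\,dt>0.\tag{7}$$

Put $\iota_j=1\{|t_j|\le\lambda\}$. Given $(x',g)$, draw independent signs $\epsilon_j$ with means $\iota_j\psi(g_j)$. Given $x'$ alone, these signs are independent and uniform. Given $(x',\epsilon)$, the $g_j$ are independent, with densities $(1+\epsilon_j\iota_j\psi)\varphi$ and mean zero.

The terms with $k\ne j$ in (6) therefore have conditional mean zero. Since $\psi$ vanishes on $[-1,1]$, (7) gives

$$\mathbb E[Z_{W^*,U}\mid x',\epsilon]=z(x')+c_1\sum_j\epsilon_j\iota_j\,u_j^Tx'$$

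for some function $z$. Adding a constant to a symmetric variable cannot decrease its mean absolute value. Hence the inequalities of Jensen and Khintchine give

$$[Z_{W^*,U}]\ge c\,\mathbb E\Big(\sum_j\iota_j(u_j^Tx')^2\Big)^{1/2}\ge c\Big(\sum_j\big(\mathbb E\,\iota_j|u_j^Tx'|\big)^2\Big)^{1/2}.$$

Write $u_j^Tx'=a_1t_j+a_2g'$, with $g'$ standard normal and independent of $t_j$. Then $a_1^2+a_2^2\ge\frac34\|u_j\|^2$ and

$$\mathbb E\big[|u_j^Tx'|\,\big|\, t_j\big]\ge c\max\{|a_1t_j|,|a_2|\}.$$

This is at least $c\lambda\|u_j\|$ on the event $\lambda/2\le|t_j|\le\lambda$, which has probability at least $c\lambda$. Thus $\mathbb E\,\iota_j|u_j^Tx'|\ge c\lambda^2\|u_j\|$, as required. ∎

### A.2 Proof of Lemma 3

**Definition 1.** Jointly Gaussian vectors $\xi_1,\dots,\xi_m$ are *weakly correlated* if each is standard Gaussian and their joint covariance lies between $\frac12I$ and $\frac32I$.

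The vectors $h_i$, $i\in S$, are weakly correlated. The next lemma, proved in Appendix A.3, gives symmetrization for such families.

**Lemma 6.** *Let $(\xi_i)$ be weakly correlated, let $(\xi_i^\circ)$ be independent standard Gaussian vectors, and let $(\epsilon_i)$ be independent uniform signs, independent of both. For any class of integrable functions and any $q\ge1$,*

$$\Big\|\sup_f\Big|\sum_i(f(\xi_i)-\mathbb Ef)\Big|\Big\|_{L^q}\le2\Big\|\sup_f\Big|\sum_i\epsilon_if(\xi_i)\Big|\Big\|_{L^q}+2\Big\|\sup_f\Big|\sum_i\epsilon_if(\xi_i^\circ)\Big|\Big\|_{L^q}.$$

*Proof of Lemma 3.* By homogeneity take $M=1$, so that $|\mathbb Ef|\le1$. We have

$$\big|[f]_S-[f]\big|\le|\bar f-\mathbb Ef|+\Big|\frac1m\sum_i|f(h_i)-\mathbb Ef|-[f]\Big|.$$

Apply Lemma 6 to both terms. Remove the inner absolute value by the contraction principle (Ledoux & Talagrand, 1991, Theorem 4.12). By the definition of mass, the $L^p$ norm of $\sup_f|[f]_S-[f]|$ is then at most

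$$\frac Cm\big(\sqrt{mp}+\max\|\Psi\|_{L^p}\big),\qquad\Psi=\sup_w\Big\|\sum_i\epsilon_i1\{w^Th_i>0\}h_i\Big\|.$$

The maximum is over the two laws of $H$, correlated and independent.

Fix $H$ and a unit vector $u$. The process $w\mapsto\sum_i\epsilon_i1\{w^Th_i>0\}u^Th_i$ is sub-Gaussian for $\|Hu\|$ times the $L^2(\pi)$ distance between halfspaces, where $\pi_i=(u^Th_i)^2/\|Hu\|^2$. Homogeneous halfspaces have VC dimension $d$. Their $t$-covering numbers in $L^2(\pi)$ are therefore at most $(2/t)^{Cd}$ for $t\in(0,1)$.

Dudley's tail bound (Vershynin, 2018, Chapter 8) now bounds the supremum of this process by $C\|Hu\|(\sqrt d+t)$, with probability at least $1-2e^{-t^2}$. A union bound over a $1/2$-net of vectors $u$ gives $\Psi\le C\|H\|_2(\sqrt d+t)$, with probability at least $1-2e^{-t^2}$.

Under either law, $\|H\|_2$ has $L^p$ norm at most $C\sqrt m$, because $d\le p\le m$. Hence $\|\Psi\|_{L^p}\le C\sqrt{mp}$. Markov's inequality for the $p$-th moment completes the proof. ∎

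### A.3 Proof of auxiliary lemmas

*Proof of Lemma 5.* Assume $\|U\|_F=1$, and write $u_j=\omega_j\hat u_j$ with $\omega_j\ge0$ and $\|\hat u_j\|=1$. We may assume $s\le1/8$: the first claim can be proved with $B'=B$, and it implies the second when $s>1/8$.

Expand each variance as a sum of covariances over pairs $(i,j)$. Call a pair *near* if $|b_i^Tb_j|>1/2$, and *far* otherwise.

**Near pairs.** Since $\|B^Tb_i\|\le\Lambda$, each index has at most $4\Lambda^2$ near partners. So $\sum_{\rm near}\omega_i\omega_j\le4\Lambda^2$. The $j$-th summand of $Z^\pm_{B,U}$ has second moment $\omega_j^2$.

The signs of $b_j^Tx$ and $b_j'^Tx$ differ with probability at most $s/2$. This event depends only on the angle of the projection of $x$ to a plane. Given that angle, $(u_j^Tx)^2$ has mean at most $2\omega_j^2$. So the $j$-th summand of the difference has second moment at most $4s\omega_j^2$. By Cauchy–Schwarz, near pairs contribute at most $C\Lambda^2$ and $C\Lambda^2s$ to the two variances.

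**Far pairs.** For unit vectors $v,v'$, put $t=v^Tv'$ and $\chi=(1-t^2)^{-1/2}$. Gaussian integration by parts gives $\mathbb E[\operatorname{sign}(v^Tx)x]=\sqrt{2/\pi}\,v$ and the standard identity

$$\tfrac\pi2\,\mathbb E[\operatorname{sign}(v^Tx)\operatorname{sign}(v'^Tx)xx^T]=(\arcsin t)I+\chi\big(vv'^T+v'v^T-tvv^T-tv'v'^T\big).$$

Let $(v_i)$ be the columns of either $B$ or $B'$, and similarly $(v_j')$. There are four choices. For a far pair, $t=t_{ij}=v_i^Tv_j'$ satisfies $|t|\le3/4$. The covariance of the two summands, multiplied by $\pi/2$, equals

$$\begin{aligned}&t\,u_i^Tu_j+(\omega_it)(\omega_jt)\Big[\frac{\arcsin t-t}{t^2}\,\hat u_i^T\hat u_j+\frac{\chi-1}{t^2}(\hat u_i^Tv_i)(\hat u_j^Tv_j')\Big]\\&+\chi\,(u_i^Tv_j')(u_j^Tv_i)-\chi\,(\hat u_i^Tv_i)(\omega_it)(u_j^Tv_i)-\chi\,(\hat u_j^Tv_j')(\omega_jt)(u_i^Tv_j').\end{aligned}\tag{8}$$

We show that the sum of (8) over far pairs is $O(\Lambda^2)$ and varies by $O(\Lambda^2s)$ among the four choices. The far part of the second variance is an alternating sum over these choices, so both claims follow.

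Summed over all pairs, the first term of (8) is the inner product of $(t_{ij})$ with $U^TU$, which has trace norm one. The matrix $(t_{ij})$ has spectral norm at most $\Lambda^2$ and varies by at most $2\Lambda^2s$. The near pairs, which must be subtracted, contribute at most $4\Lambda^2$, and their contribution varies by at most $8\Lambda^2s$.

Every other term has the form $\theta_{ij}P_{ij}P'_{ij}$, where $P$ and $P'$ are among the four matrices

$$(\omega_it_{ij}),\qquad(\omega_jt_{ij}),\qquad(u_i^Tv_j'),\qquad(u_j^Tv_i).$$

On far pairs, $|\theta_{ij}|\le C$, and $\theta_{ij}$ varies by at most $Cs$. Each row and column of $(t_{ij})$ has norm at most $\Lambda$ and varies by at most $2\Lambda s$. Using also $\|U\|_F=1$, each of the four matrices has Frobenius norm at most $\Lambda$ and varies by at most $2\Lambda s$ in that norm. Cauchy–Schwarz gives the required bounds. ∎

*Proof of Lemma 6.* Let $\Sigma$ be the joint covariance. Take independent centered Gaussian vectors $\eta,\eta',\eta''$ with covariances $\Sigma-\frac12I$, $\frac12I$ and $\frac32I-\Sigma$. We may realize

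$$\xi=\eta+\eta',\qquad\xi^\circ=\eta+\eta''.$$

The diagonal blocks of $\Sigma$ are identities, so $\eta_i'$ and $\eta_i''$ both have law $\mathcal N(0,\frac12I)$. Hence $\mathbb E[f(\xi_i)\mid\eta]=\mathbb E[f(\xi_i^\circ)\mid\eta]$, and

$$\sum_i(f(\xi_i)-\mathbb Ef)=\sum_i\big(f(\xi_i)-\mathbb E[f(\xi_i)\mid\eta]\big)+\mathbb E\Big[\sum_i(f(\xi_i^\circ)-\mathbb Ef)\,\Big|\,\eta\Big].$$

Given $\eta$, the $\xi_i$ are independent, so ordinary symmetrization bounds the first term. For the second, apply Jensen's inequality and then ordinary symmetrization. ∎

## B Proof of Theorem 2

Part (a) combines Lemma 3 with a global stability bound for the fourth moment. Part (b) is a dimension count. Write $M_4(W)=\sum_j\|w_j\|\bar w_j^{\otimes4}$.

**Lemma 7.** *Let $W,W^*\in\mathcal W_\kappa$ and $e=\|M_4(W)-M_4(W^*)\|_F$. Permuting the columns of $W$ and changing their signs gives a matrix $W'$ with $w_j'^Tw_j^*\ge0$ for all $j$ and $\|W'-W^*\|_F\le C\kappa^Ce$.*

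*Proof of Theorem 2.* (a) For $W\in\mathcal W_\kappa$, take $W'$ from Lemma 7. Put $\Delta=W'-W^*$ and $v=(W-W^*)\mathbf 1$. Then

$$F_W(x)-F_{W^*}(x)=\tfrac12v^Tx+\tfrac12f(x),$$

where

$$f(x)=\sum_j\big(|w_j'^Tx|-|w_j^{*T}x|\big)=\int_0^1Z^\pm_{W^*+s\Delta,\Delta}(x)\,ds .$$

Thus $F_W-F_{W^*}$ has mass at most $\|v\|+\sqrt K\|\Delta\|_F$.

Along the segment $W^*+s\Delta$, the columns have norm at least $1/\sqrt2$, and the spectral norm is at most $\kappa$. Lemma 5 therefore gives $\sqrt{\operatorname{Var}f}\le C\kappa\|\Delta\|_F$.

The degree-four Hermite component $f_4$ of $f$ has $\|f_4\|_{L^2}=ce$. By hypercontractivity, $\|f_4\|_{L^4}\le9\|f_4\|_{L^2}$. Hölder's inequality gives

$$\|f_4\|_{L^2}^2=\mathbb E[(f-\mathbb Ef)f_4]\le[f]^{1/2}(\operatorname{Var}f)^{1/4}\|f_4\|_{L^4}.$$

With Lemma 7, this yields $[f]\ge c\kappa^{-C}\|\Delta\|_F$. Separating odd and even parts,

$$[F_W-F_{W^*}]\ge c\kappa^{-C}(\|v\|+\|\Delta\|_F).$$

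By Lemmas 1 and 3, with probability at least $1-\zeta$, half this lower bound holds for $[F_W-F_{W^*}]_S$, simultaneously for all $W\in\mathcal W_\kappa$. If $W$ fits the labels, then $\Delta=0$ and $v=0$. So $W$ is a signed column permutation of $W^*$ with the same column sum. The columns are linearly independent, so no sign has changed.

(b) Take a disjoint union of $Kd$ cliques of size $\delta+1$, and label $Kd-1$ of them. Nodes in one clique have the same row of $A$, and hence the same label.

Fix $X$ and the randomness of the estimator. The map from $W$ to the labels is linear on each of finitely many polyhedral cones, with rank less than $Kd$. Within a cone, the labels are constant on each line parallel to a fixed nonzero kernel vector. The estimator is correct at no more than $K!$ points of such a line. By Fubini's theorem, it is correct on a set of Lebesgue measure zero. ∎

### B.1 Proof of Lemma 7

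Let $\tilde w_j$ be the columns of $\bar W(\bar W^T\bar W)^{-1}$, and put

$$e_j=\big\|(M_4(W)-M_4(W^*))[\tilde w_j\tilde w_j^T]\big\|_F .$$

The matrix with columns $\tilde w_j\otimes\tilde w_j$ has norm at most $\kappa^2$, so $\sum_je_j^2\le\kappa^4e^2$.

The two contractions are $\|w_j\|\bar w_j\bar w_j^T$ and $\bar W^*\operatorname{diag}(\xi)\bar W^{*T}$, for some $\xi\ge0$. The first has rank one, so the second eigenvalue of the latter is at most $e_j$. Hence all entries of $\xi$ except the largest, $\xi_k$, are at most $\kappa^2e_j$. It follows that

$$\big\|\,\|w_j\|\bar w_j\bar w_j^T-\xi_k\bar w_k^*\bar w_k^{*T}\big\|_2\le2\kappa^4e_j.$$

Apply this matrix to $\bar w_j$ and project orthogonally to $\bar w_k^*$. This gives $\min_\pm\|\bar w_j\pm\bar w_k^*\|\le3\kappa^4e_j$.

For $i\ne j$, we have $\|\bar w_i\pm\bar w_j\|\ge\sqrt2/\kappa$. So the indices $j$ with $3\kappa^4e_j\le1/(2\kappa)$ receive distinct $k$. Match the remaining indices arbitrarily, each at cost at most $\sqrt2\le C\kappa^5e_j$. Always choose the better sign. Then $\|\bar W'-\bar W^*\|_F\le C\kappa^7e$.

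Telescoping the four tensor factors gives

$$\Big\|\sum_j\|w_j'\|\big((\bar w_j')^{\otimes4}-(\bar w_j^*)^{\otimes4}\big)\Big\|_F\le4\kappa^4\|\bar W'-\bar W^*\|_F.$$

Thus $\sum_j(\|w_j'\|-\alpha_j)(\bar w_j^*)^{\otimes4}$ has Frobenius norm at most $C\kappa^Ce$. The matrix with columns $(\bar w_j^*)^{\otimes4}$ has least singular value at least $\kappa^{-4}$. So the two vectors of column norms also differ by at most $C\kappa^Ce$, which proves the lemma. ∎

## C Proof of Lemma 1

The symmetric matrix $A$ is similar to the stochastic matrix $D^{-1}\tilde A$, so $\|A\|_2=1$. Moreover,

$$\|a_n\|^2=\frac1{D_{nn}}\sum_{k:\tilde A_{nk}=1}\frac1{D_{kk}}\ge\frac1{1+\delta}.$$

Therefore $1\le\rho\le\|R\|_2\le1+\delta$. In particular, the off-diagonal entries of $R$ sum to at most $\delta N$. For a uniformly random $\Omega$, this gives

$$\mathbb E\rho\le1+\delta\,\frac{|\Omega|-1}{N-1}\le1+\frac{\delta|\Omega|}N.$$

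To construct $S$, let $q=\lceil8\rho\rceil\le9\rho$. Assign the nodes of $\Omega$ one at a time to $q$ classes. Each node joins the class that minimizes its total $R$-weight to the nodes already there. The off-diagonal entries within classes then sum to at most $\rho|\Omega|/q\le|\Omega|/8$.

Discard every node whose off-diagonal row sum within its class exceeds $1/4$. At most half the nodes are discarded. Let $S$ be the largest remaining class. Then $|S|\ge|\Omega|/(18\rho)$, and Gershgorin's theorem gives $\|R_S-I\|_2\le1/4$. ∎

## D Proof of Lemma 4

We bound separately the errors in the subspace, the projected moments and the decomposition.

Put $G'=\sqrt2H-G$. Each column of $G$ has covariance $I$, and its covariance with the corresponding column of $H$ is $I/\sqrt2$. Hence $G$ has independent standard entries, and $G'$ is independent of $G$, with column covariance $2R_S-I$. The pairs $(g_i,g_i')$ are thus weakly correlated, and $h_i=(g_i+g_i')/\sqrt2$. For every deterministic $y$,

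$$\mathbb E[\beta_\ell(Y_i-y)\mathrm{He}_\ell(g_i)]=M_\ell,\qquad \ell\in\{1,2,4\}.\tag{9}$$

The function $F_{W^*}$ is $\sigma_Y$-Lipschitz. Let $\mathcal Y$ be the set of multiples of $\sigma_Y$ within $2\sigma_Y$ of $\mathbb EY_i$. It has at most five elements. By Gaussian concentration, $y_0\in\mathcal Y$ with probability at least $1-2e^{-cm}\ge1-\zeta$. Also, $Y_i-y$ has sub-Gaussian norm at most $C\sigma_Y$ for each $y\in\mathcal Y$. We prove the moment bounds for all $y\in\mathcal Y$ at once, so they apply to the random $y_0$.

**Lemma 8** (Chen, Dafnis & Paouris, 2015, Theorem 1). *Let $\xi_1,\dots,\xi_k$ be centered jointly Gaussian vectors whose joint covariance is at most $s$ times its block diagonal. For nonnegative measurable $f_i$,*

$$\mathbb E\prod_if_i(\xi_i)\le\prod_i\big(\mathbb Ef_i(\xi_i)^s\big)^{1/s}.$$

For a weakly correlated family this applies with $s=3$, even after the vectors are grouped into blocks. Applied to exponentials, it shows that Bernstein's inequality holds for such a family, with a loss of a factor three in the exponent.

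The next three lemmas assume the hypotheses of Lemma 4. Put

$$v_j=\hat V^T\bar w_j^*,\qquad N_\ell=\sum_j\alpha_jv_j^{\otimes\ell},\qquad\eta=C\kappa^2\sqrt{\frac{Kp}m},\qquad\epsilon=C\sigma_Y\sqrt{\frac{K\log2K}{n_0}}.$$

**Lemma 9.** *With probability at least $1-C\zeta$, both $\|\hat M_1-W^*\mathbf 1\|$ and $\|(I-\hat V\hat V^T)W^*\|_2$ are at most $\eta$.*

**Lemma 10.** *With probability at least $1-C\zeta$, more than $3J/4$ of the blocks satisfy*

$$\|\hat N_\ell-N_\ell\|_{\rm inj}\le\epsilon\quad(\ell=1,2,4),\qquad\|\hat N_4-N_4\|_\square\le\epsilon\sqrt K.\tag{10}$$

**Lemma 11.** *Suppose that (10) holds, $\sigma_K(\hat V^TW^*)\ge1/2$ and $\epsilon\sqrt K\le c\kappa^{-4}$. Let $U^*$ have columns $\|v_j\|\hat V^Tw_j^*$. Subroutine 2 runs in polynomial time. With probability at least $1-2^{-8}$, its output is within $C\kappa^{9/2}\epsilon\sqrt K$ of $U^*$ in Frobenius norm, up to a permutation of columns.*

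*Proof of Lemma 4.* The sample sizes give $\eta\le r/8$ and $C\kappa^{9/2}\epsilon\sqrt K\le r/12$. So on the events of Lemmas 9 and 10, Lemma 11 applies to more than $3J/4$ blocks.

Given the data, the runs of Subroutine 2 are independent. The probability that at least $J/4$ of the runs on these blocks fail is at most $2^J2^{-2J}\le\zeta$. Otherwise, more than half of all outputs lie within $r/12$ of $U^*$. The ball selected in Subroutine 1 then has radius at most $r/6$ and contains one of them. Hence $\|\hat U-U^*\|_F\le r/4$ after a permutation.

Since $0\le1-\|v_j\|\le\eta^2$, we have $\|\hat VU^*-W^*\|_2\le\eta+\kappa\eta^2\le2\eta$. Finally,

$$(W^{(0)}-W^*)Q=(\hat V\hat U-W^*)\Big(I-\frac{\mathbf 1\mathbf 1^T}K\Big)+\frac{\sqrt{K+1}}K(\hat M_1-W^*\mathbf 1)\mathbf 1^T.$$

Its spectral norm is at most $r/4+2\eta+\sqrt2\eta\le r$. ∎

### D.1 Proof of Lemma 9

Fix $y\in\mathcal Y$, a unit vector $u$, and $\ell\in\{1,2\}$. The variable $\psi=\mathrm{clip}_{[-\tau,\tau]}(Y_i-y)\,\mathrm{He}_\ell(u^Tg_i)$ satisfies, for $k\ge2$,

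$$\mathbb E|\psi|^k\le\tau^{k-2}\|Y_i-y\|_{L^4}^2\|\mathrm{He}_\ell\|_{L^{2k}}^k\le k!\,C^k\sigma_Y^2\tau^{k-2}.$$

Clipping changes $Y_i-y$ by at most $(Y_i-y)^2/\tau$, so it introduces a bias of at most $C\sigma_Y^2/\tau$. Use (9), Bernstein's inequality and a $1/4$-net of the sphere. With probability at least $1-C\zeta$,

$$\|\hat M_\ell-M_\ell\|_{\rm inj}\le C\Big(\sigma_Y\sqrt{\frac pm}+\frac{\tau p}m+\frac{\sigma_Y^2}\tau\Big)\le C\kappa\sqrt{\frac{Kp}m}.$$

As $M_1=W^*\mathbf 1$, the first claim follows. The matrix $M_2$ is positive semidefinite of rank $K$, so Weyl's inequality gives

$$\|(I-\hat V\hat V^T)M_2\|_2\le2\|\hat M_2-M_2\|_2.$$

The second claim follows from $W^*=M_2\tilde W$, where $\tilde W$ is as in Appendix A.1 and $\|\tilde W\|_2\le\kappa$. ∎

### D.2 Proof of Lemma 10

**Reduction to dimension at most $2K$.** The matrix $\hat V$ is not independent of the blocks, and we deal with this first. Let $V$ be an orthonormal basis of the column space of $W^*$. Let $\mathcal F$ be the $\sigma$-field generated by $GV$, $G'V$ and $(g_i)_{i\in S_0}$. The labels on $S$ are $\mathcal F$-measurable, and so is $\hat V$.

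Choose an $\mathcal F$-measurable matrix $V'$ with $\min\{K,d-K\}$ orthonormal columns, orthogonal to $V$, such that the range of $[V,V']$ contains that of $\hat V$. For $i\in S\setminus S_0$, the components of the $g_i$ orthogonal to $V$ are independent of $\mathcal F$. Thus the vectors $V'^Tg_i$ are independent standard Gaussians, independent of $\mathcal F$.

Put $z_i=[V,V']^Tg_i$. The vectors $\xi_i=(z_i,V^Tg_i')$, $i\in S\setminus S_0$, are then weakly correlated, and $Y_i$ is a fixed function of $\xi_i$. For a block and $y\in\mathcal Y$, let $\mathcal E_\ell$ be the block average of $\beta_\ell(Y_i-y)\mathrm{He}_\ell(z_i)$ minus its expectation. As in (9), that expectation is $\sum_j\alpha_j(V^T\bar w_j^*,0)^{\otimes\ell}$.

The matrix $\Gamma=[V,V']^T\hat V$ has orthonormal columns, and $\hat V^Tg_i=\Gamma^Tz_i$. Hence, for $y=y_0$,

$$\hat N_\ell-N_\ell=\mathcal E_\ell(\Gamma,\dots,\Gamma).$$

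Contraction with $\Gamma$ increases neither norm in (10), however $\Gamma$ depends on the data.

Call a block *good* if its tensors $\mathcal E_\ell$ obey the bounds in (10) for all $y\in\mathcal Y$. This event depends only on the $\xi_i$ in that block. We show below that each block is bad with probability at most $2^{-24}$. By Lemma 8, the probability of at least $J/4$ bad blocks is then at most $2^J(2^{-8})^{J/4}\le\zeta$. In the two estimates that follow, the failure probability can be made any fixed constant by enlarging $C$.

**Injective norm.** Put $L=\log(2n_0)$. Restrict the $i$-th summand to the event

$$|Y_i-y|\le C\sigma_Y\sqrt L,\qquad\|z_i\|^2\le C(K+L).$$

This event fails with probability at most $c/n_0^2$. So with probability at least $1-c$, the restriction changes no summand. In each unit direction $u$, it introduces a bias of at most $C\sigma_Y/n_0$.

The restricted scalar summand $\psi$ in direction $u$ has $\|\psi\|_{L^4}\le C\sigma_Y$ and

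$$|\psi|\le s\,(1+(u^Tz_i)^2),\qquad s=C\sigma_Y\sqrt L\,(K+L).$$

Hence $\mathbb E|\psi|^k\le k!\,C^k\sigma_Y^2s^{k-2}$ for $k\ge2$. By Banach's theorem, the injective norm of a symmetric tensor is attained at equal arguments. Bernstein's inequality on a $1/8$-net therefore gives

$$\|\mathcal E_\ell\|_{\rm inj}\le C\sigma_Y\Big(\sqrt{\frac K{n_0}}+\frac{K\sqrt L\,(K+L)}{n_0}\Big).$$

Write $n_0=tK^3$ with $t\ge1$. Then

$$KL(K+L)^2\le CK^3\log(2K)(1+\log t)^3\le Cn_0\log2K,$$

so $\|\mathcal E_\ell\|_{\rm inj}\le\epsilon$.

**Square unfolding.** We combine Lemma 6 with the self-bounding argument of Rudelson (1999). Let $X_i$ be the symmetric matrix that unfolds $(Y_i-y)\mathrm{He}_4(z_i)$. It has at most $4K^2$ rows.

For a unit vector $b$, each coordinate of $X_ib$ is $Y_i-y$ times a quartic polynomial of $L^2$ norm at most $\sqrt{24}$. Cauchy–Schwarz and hypercontractivity give $\|\mathbb EX_i^2\|_2\le C\sigma_Y^2K^2$. Also, $\|X_i\|_F$ has $L^8$ norm at most $C\sigma_YK^2$. So under any joint law,

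$$\mathbb E\max_i\|X_i\|_2^2\le b_0:=Cn_0^{1/4}\sigma_Y^2K^4.$$

Let $a_0$ be the larger of the values of $\mathbb E\|\sum_iX_i^2\|_2$ under the correlated and the independent law. Apply Lemma 6 to quadratic forms, followed by the matrix Khintchine inequality. Do this for both $X_i$ and $X_i^2$, using $\sum_iX_i^4\preceq\max_i\|X_i\|_2^2\sum_iX_i^2$. We obtain

$$\mathbb E\Big\|\sum_i(X_i-\mathbb EX_i)\Big\|_2\le C\sqrt{a_0\log2K},\qquad a_0\le Cn_0\sigma_Y^2K^2+C\sqrt{a_0b_0\log2K}.$$

Since $n_0\ge K^3$, we have $b_0\log2K\le Cn_0\sigma_Y^2K^2$. Therefore $a_0\le Cn_0\sigma_Y^2K^2$, and

$$\mathbb E\|\mathcal E_4\|_\square\le C\sigma_YK\sqrt{\frac{\log 2K}{n_0}}.$$

Markov's inequality finishes the proof. ∎

### D.3 Proof of Lemma 11

**Whitening.** Let $B_0$ have columns $b_j=\sqrt{\alpha_j}\,v_j$. Then $\sigma_K(B_0)\ge1/(2\sqrt\kappa)$, $\|B_0\|_2\le\kappa$, and

$$N_1=\sum_j\sqrt{\alpha_j}\,b_j,\qquad N_2=B_0B_0^T,\qquad N_4=\sum_j\alpha_j^{-1}b_j^{\otimes4}.$$

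By (10), $\|\Phi\|_2^2\le8\kappa$, $\|\Phi^{-1}\|_2\le2\kappa$ and $\|\Phi N_2\Phi-I\|_2\le8\kappa\epsilon$. So the orthogonal polar factor $O=[o_1,\dots,o_K]$ of $\Phi B_0$ satisfies

$$\|\Phi B_0-O\|_2\le8\kappa\epsilon.\tag{11}$$

Let $\mathcal T=\sum_j\alpha_j^{-1}o_j^{\otimes4}$. The Kronecker squares of $\Phi B_0$ and $O$ differ by at most $C\kappa\epsilon$ in spectral norm. Hence $N_4(\Phi,\Phi,\Phi,\Phi)$ is within $C\kappa\epsilon$ of $\mathcal T$ in $\|\cdot\|_\square$, and so also in $\|\cdot\|_{\rm inj}$. With (10),

$$\|\hat{\mathcal T}-\mathcal T\|_{\rm inj}\le C\kappa^2\epsilon,\qquad\|\hat{\mathcal T}-\mathcal T\|_\square\le C\kappa^2\epsilon\sqrt K.\tag{12}$$

Let $P$ project onto the span of the orthonormal matrices $E_j=o_jo_j^T$, and put $\theta=10^{-3}$. The nonzero eigenvalues of $\mathcal T$ are at least $1/\kappa$. By the Davis–Kahan theorem,

$$\|\hat P-P\|_2\le C\kappa^3\epsilon\sqrt K\le c/\kappa\le\theta/2.\tag{13}$$

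**Feasibility.** The constraint on $\mathbb EB^2$ is linear in $\Sigma$, and $\Sigma=P$ gives $\mathbb EB^2=I$. The feasible set is bounded and contains the ball of radius $cK^{-2}$ about $P+cK^{-2}I$. A feasible point can therefore be found in polynomial time, and on any block we stop the solver at this time bound. Every feasible point has $\|\Sigma-P\|_2\le2\theta$.

**Every component is found.** Fix $j$. The Gaussian variable $g=\langle B,E_j\rangle$ has variance $v\in[1-2\theta,1+2\theta]$. Write

$$B=\frac gv\,\Sigma[E_j]+B^\perp,$$

with $B^\perp$ centered Gaussian and independent of $g$. Then $\mathbb E(B^\perp)^2\preceq\mathbb EB^2\preceq2I$. By the matrix Khintchine inequality, $\|B^\perp\|_2\le C\sqrt{\log2K}$ with probability at least $1/2$.

Independently, $g$ exceeds a sufficiently large constant times $\sqrt{\log2K}$ with probability at least $(2K)^{-C}$. On both events, $\|vB/g-E_j\|_2\le3\theta$. The top eigenvector $u$ then has $(u^To_j)^2\ge1-6\theta$. So $\|\hat P[uu^T]\|_F\ge1-7\theta$, and $u$ is retained. With a large enough exponent in the number of draws, this happens for every $j$ with probability at least $1-2^{-8}$.

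**Every retained vector is refined.** By (13), a retained $u$ satisfies

$$\max_k(u^To_k)^2\ge\sum_k(u^To_k)^4=\|P[uu^T]\|_F^2\ge0.97.$$

Let $j$ attain the maximum. The matrix $P[uu^T]=\sum_k(u^To_k)^2E_k$ has top eigenvector $o_j$ and gap at least $0.9$. By (13), the first replacement $u'$ is within $c/\kappa$ of $\pm o_j$.

Next, $\mathcal T[u'u'^T]=\sum_k\alpha_k^{-1}(u'^To_k)^2E_k$ has top eigenvector $o_j$ and gap at least $1/(2\kappa)$. By the injective bound in (12), the second replacement is within $C\kappa^3\epsilon$ of $\pm o_j$. Step 5 therefore selects exactly one vector for each $j$.

**Signs and lengths.** By (10) and (11),

$$\Big\|\Phi\hat N_1-\sum_j\sqrt{\alpha_j}\,o_j\Big\|\le C\kappa^{3/2}\epsilon\sqrt K .$$

So a unit vector within $C\kappa^3\epsilon$ of $\pm o_j$ has inner product $\pm\sqrt{\alpha_j}$ with $\Phi\hat N_1$, up to an error of $C\kappa^{7/2}\epsilon\sqrt K<1$. The signs are thus chosen correctly, and $\|\hat o_j-o_j\|\le C\kappa^3\epsilon$.

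By (11), $\|\Phi^{-1}\hat o_j-b_j\|\le C\kappa^4\epsilon$. Since $\|b_j\|\le\sqrt\kappa$, the $j$-th output column is within $C\kappa^{9/2}\epsilon$ of $\|b_j\|b_j=\|v_j\|\hat V^Tw_j^*$. Summing the squared errors over $j$ completes the proof. ∎
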